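# Optimal Pruning of the SRBB Z-Factor for Approximate Synthesis of Diagonal Unitaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal factor of the SRBB-based quantum neural network uses $2^n-1$ rotations and $2^n-2$ CNOTs. This work determines how much of it is needed to approximate every diagonal unitary within error $\epsilon\le 1/2$. For fixed $\epsilon$, one target-independent sub-circuit with $O(2^n/\sqrt{n\log n})$ gates suffices in operator norm. No circuit of CNOTs, NOTs and $z$-rotations achieves a smaller order in the worst case, even with ancillas and a layout chosen for the target. When $n\to\infty$ and $\epsilon\to0$, the optimal rotation and CNOT counts in this model are found up to a factor $1+o(1)$. In particular, a vanishing fraction of the gates suffices exactly when $\log(1/\epsilon)=o(\sqrt n)$. The optimal angles are only shown to exist, but a scheme with $O(2^n\log(1/\epsilon)/\sqrt n)$ gates has angles computable in time polynomial in $2^n$. Pruned factors also yield a fixed ancilla-free network with $o(4^n)$ gates that approximates every unitary to fixed error. All the savings are asymptotic in $n$.

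## 1 Introduction

A quantum neural network (QNN) for unitary synthesis is a circuit with a fixed layout whose angles are fitted to a target. Belli, Mordacci and Amoretti [1] built such a network from the Standard Recursive Block Basis (SRBB) of Sarkar and Adhikari [2]. Its diagonal part, the $Z$-factor, contains one rotation for each non-trivial string of $\mathbb I_2$ and $\sigma_3$. A central claim of [1] is that a Gray-code ordering of these rotations minimizes the number of CNOTs, at $2^n-2$. The same paper suggests passing to approximating sub-algebras in order to use fewer parameters.

The count $2^n-2$ goes back to Bullock and Markov [3] and is still the one used in current synthesis methods [4]. Truncated Walsh series give shorter circuits for smooth or otherwise structured phases [5, 6], but they offer no saving for arbitrary targets. For general unitaries, exact synthesis needs $(4^n-3n-1)/4$ CNOTs [7], whereas Knill's lower bound at fixed error is only $\Omega(4^n/n)$ [8]. The latter order was recently attained by adaptive, target-dependent circuits on $O(2^n)$ qubits [9]. The author knows of no earlier fixed layout that approximates all diagonal unitaries with $o(2^n)$ angles, or all unitaries with $o(4^n)$ angles.

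The saving obtained here comes from the fact that phases matter only modulo $2\pi$. Real polynomials on the cube taken modulo 1 are the torus polynomials of [10], and Krishan and Vishwanathan [11] showed that their top degree can always be removed at exponentially small error. A related question, how many Fourier levels determine a random Boolean function, is studied in [12], where the threshold also lies below $n/2$. These results are not used below.

The contributions are the following, with $\epsilon\le1/2$ throughout.

1. The *optimal size* of a pruned $Z$-factor is determined up to a constant factor for every $\epsilon$, and up to $1+o(1)$ when $\epsilon\to0$. The lower bound covers all circuits of CNOTs, NOTs and $z$-rotations.
2. An *explicit pruning rule* keeps a fraction $O(\log(1/\epsilon)/\sqrt n)$ of the gates, and its angles are computed without training.
3. A *fixed ancilla-free QNN* with $O(4^n/\sqrt{n\log n})$ gates approximates every unitary to fixed error. It is made of pruned $Z$-factors, but it is not a sub-circuit of the SRBB layer.
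4. The lower bound is shown to *depend on the gate set*. With arbitrary one-qubit gates, the fixed-error cost of diagonal unitaries is $\Theta(2^n/n)$, without ancillas.

Section 2 states the main result and studies the underlying lattices. Sections 3 and 4 prove the lower and upper bounds. Section 5 covers the last two contributions, and Section 6 lists what remains open. Appendix A collects the binomial estimates.

## 2 Pruned Z-factors: the algebraic structure

Let $N=2^n$, $\log=\log_2$, $0<\epsilon\le1/2$ and $L=\log(1/\epsilon)$. For $s\in\{0,1\}^n$, let $|s|$ be its Hamming weight and let $\sigma^s=\bigotimes_i\sigma_3^{s_i}$. The diagonal entries of $\sigma^s$ are $\chi_s(x)=(-1)^{s\cdot x}$, and these matrices are the diagonal elements of the SRBB.

**Definition 1.** For $S\subseteq\{0,1\}^n$ containing $0$, the *pruned $Z$-factor* is
$$Z_S(\theta)=\prod_{s\in S}e^{i\theta_s\sigma^s},$$
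where $s=0$ supplies the global phase. Its circuit is obtained from that of [1] by deleting the other rotations and cancelling CNOTs. The set $S$ is *$\epsilon$-universal* if every diagonal unitary is within $\epsilon$ of some $Z_S(\theta)$ in operator norm.

Let $\varphi$ and $F$ be the standard Gaussian density and distribution function. Define the increasing function $\varrho:(0,\infty)\to(0,1)$ and the fraction $p$ by
$$\varrho\!\left(\frac{\varphi(z)}{1-F(z)}\right)=F(z),\qquad p=p(n,\epsilon)=\varrho\!\left(\frac{2L}{\sqrt n}\right).$$

**Proposition 1 (main result).** *The following hold with absolute constants, for all sufficiently large $n$ and all $\epsilon\le1/2$.*

*(a) There is an $\epsilon$-universal set $S$, depending only on $n$ and $\epsilon$, whose circuit has $O(p2^n)$ rotations and CNOTs.*

*(b) There is a diagonal unitary $D$ such that every circuit $C$ of CNOTs, NOTs and $z$-rotations with $\|C-D\|_F\le\epsilon\sqrt N$, up to a global phase, has $\Omega(p2^n)$ rotations and $\Omega(p2^n)$ CNOTs. Ancillas that start and end in $|0\rangle$ are allowed.*

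*(c) If $n\to\infty$ and $\epsilon\to0$, all the bounds in (a) and (b) can be taken to be $(1+o(1))\,p\,2^n$.*

By Appendix A,
$$p=(2+o(1))\frac{L}{\sqrt{n\ln(n/L^2)}}\quad\text{if }L=o(\sqrt n),\qquad p\to1\quad\text{if }L/\sqrt n\to\infty .$$
The upper bound is in operator norm, while the lower bound already holds for the weaker Frobenius loss used in [1], normalized by $\sqrt N$.

### Remark 1

Write a target as $\operatorname{diag}(e^{2\pi i y(x)})$ with $y\in\mathbb R^N$, and set
$$V_S=\operatorname{span}_{\mathbb R}\{\chi_s:s\in S\},\qquad G_S=V_S+\mathbb Z^N,\qquad \Gamma_S=V_S\cap\mathbb Z^N .$$
The closed group $G_S$ consists of the phases that $Z_S$ realizes exactly. Let $\mu(S)$ be its covering radius in the sup norm. Then $S$ is $\epsilon$-universal whenever $2\pi\mu(S)\le\epsilon$. The determinant of a lattice always means its covolume in its own span.

### Remark 2

Let $B_d=\{s:|s|\le d\}$ for $0\le d<n$, and put
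$$\rho_n(d)=|B_d|/N,\qquad \ell_n(d)=\text{the mean of }|s|-n/2\text{ over }s\notin B_d .$$
Fix $K$, let $1/2\le\lambda\le K\sqrt n$, and let $d$ be least with $\ell_n(d)\ge\lambda$. Appendix A shows that, uniformly in $\lambda$,
$$\rho_n(d-1)\sim\rho_n(d)\sim\varrho(2\lambda/\sqrt n).\tag{1}$$
It also shows that, uniformly in $u>0$ and $t\ge1$,
$$\varrho((1+o(1))u)\sim\varrho(u),\qquad \varrho(tu)=O(t^2\varrho(u)).\tag{2}$$

### 2.1 Determinants of Walsh lattices

Both sides of Proposition 1 rest on the powers of 2 that divide the minors of the Walsh matrix.

**Proposition 2.** *Let $0\le d<n$.*

*(i) If $|S|=|B_d|$, then $\log\det\Gamma_S\le(N-|S|)\,\ell_n(d)$.*

*(ii) If $S\subseteq B_{n-d-1}$, then $\log\det\Gamma_S\ge|S|\,\ell_n(d)$.*

*Proof.* Let $m=|S|$ and let $H_S$ be the matrix with columns $\chi_s$, $s\in S$. Since $H_S^{\top}H_S=N\mathbb I$, we have
$$\det\Gamma_S=N^{m/2}/\iota,$$
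where $\iota$ is the index of $H_S\mathbb Z^m$ in $\Gamma_S$. The same identity gives $N\Gamma_S\subseteq H_S\mathbb Z^m$, so $\iota$ is a power of 2. It is also the greatest common divisor of the $m\times m$ minors of $H_S$.

Identify subsets $T$ of coordinates with strings, and write $x^T=\prod_{i\in T}x_i$. Then
$$\chi_s(x)=\prod_i(1-2s_ix_i)=\sum_T x^T(-2)^{|T|}s^T .$$
The matrix $(x^T)_{x,T}$ is unitriangular. Hence $\iota$ is the greatest common divisor of the numbers
$$2^{\sum_{T\in\mathcal T}|T|}\,\det\big(s^T\big)_{T\in\mathcal T,\,s\in S},\qquad|\mathcal T|=m.\tag{3}$$

(i) The exponent in (3) is smallest for $\mathcal T=B_d$. Therefore $\log\det\Gamma_S\le\sum_{T\in B_d}(n/2-|T|)$. The sum of $n/2-|T|$ over all $T$ is zero, so this bound equals $(N-m)\ell_n(d)$.

(ii) The standard-monomial argument is used, as in [13]. Order the sets $T$ as binary numbers. Put $T$ in $\mathcal T$ if the function $s\mapsto s^T$ on $S$ is not an $\mathbb F_2$-linear combination of earlier monomials. The chosen monomials form a basis of $\mathbb F_2^S$, so the determinant in (3) is odd and
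$$\log\det\Gamma_S\ge\sum_{T\in\mathcal T}(n/2-|T|).$$

Monomials of degree above $n-d-1$ vanish on $S$, so $\mathcal T\subseteq B_{n-d-1}$. Moreover, $\mathcal T$ is closed under taking subsets. Indeed, if $T\notin\mathcal T$ and $i\notin T$, multiplying the relation for $s^T$ by $s_i$ expresses $s^{T\cup\{i\}}$ through earlier monomials.

By double counting, the density of $\mathcal T$ among the sets of size $j$ is non-increasing in $j$. Chebyshev's sum inequality then shows that the mean of $n/2-|T|$ over $\mathcal T$ is at least its mean over $B_{n-d-1}$. By complementation, the latter mean is $\ell_n(d)$. ∎

## 3 A lower bound for circuits of CNOTs and z-rotations

**Proposition 3.** *Let $m=|B_d|=\rho N$ with $0\le d<n$. Draw a diagonal unitary $D$ uniformly at random. The probability that $\|D-Z_S(\theta)\|_F\le\epsilon\sqrt N$ for some $\theta$ and some $S$ with $|S|\le m$ is at most*
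$$(5/\rho)^m\;2^{(N-m)(\ell_n(d)-L+0.1)} .\tag{4}$$

*Proof.* Enlarge $S$ so that $|S|=m$, and put $k=N-m$. We have $|e^{2\pi ia}-1|\ge4\operatorname{dist}(a,\mathbb Z)$. So an approximable phase vector $y$ lies within Euclidean distance $r=\epsilon\sqrt N/4$ of $G_S$.

The projection of $\mathbb Z^N$ onto $V_S^\perp$ is a lattice of determinant $1/\det\Gamma_S$. For a fixed $S$, the probability is therefore at most $\det\Gamma_S$ times the volume of a $k$-dimensional ball of radius $r$. That volume is at most
$$(2\pi er^2/k)^{k/2}=\big(\epsilon\sqrt{2\pi e}/4\big)^k(1+m/k)^{k/2}\le2^{-k(L-0.1)}e^{m/2}.$$
Apply Proposition 2(i) and sum over the $\binom Nm\le(e/\rho)^m$ choices of $S$. ∎

*Proof of the lower bounds in Proposition 1.* A circuit as in (b) maps $|x,0\rangle$ to $e^{if(x)}|\alpha(x)\rangle$, with $\alpha$ affine over $\mathbb F_2$. If $\alpha(x)\ne(x,0)$ for one $x$, this holds for at least half of them, and the Frobenius error is at least $\sqrt N$. So the circuit must act as some $Z_S(\theta)$, where $S$ consists of $0$ and the parities on which rotations act. Thus $|S|$ exceeds the number of rotations by at most 1. Each CNOT creates at most one new parity, so $|S|$ exceeds the number of CNOTs by at most $n+1$.

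Suppose first that $L\le K\sqrt n$. Fix $0<\gamma\le1/4$, put $\lambda=(1-\gamma)(L-0.1)$, and take the largest $d$ with $\ell_n(d)<\lambda$. By (1), $\rho\sim\varrho(2\lambda/\sqrt n)$. In particular $1/n\le\rho=O(L/\sqrt n)$, and $1-\rho$ is bounded away from 0.

The first factor of (4) is then $2^{o(LN)}$ and the second is $2^{-\Omega(LN)}$. So almost every target needs $|S|>\rho N$. Since $\lambda\ge2L/3$, (2) gives $\rho=\Omega(p)$. If $L\to\infty$, letting $\gamma\to0$ gives $|S|\ge(1-o(1))pN$.

Larger $L$ follows by monotonicity in $\epsilon$, because $\varrho(2K)\to1$ as $K\to\infty$. ∎

## 4 Scalable schemes for pruning the Z-factor

Two schemes are described. The first has the optimal rate but wastes $O(\log n)$ bits of precision. The second is explicit, and combining it with the first removes that waste.

### 4.1 Keeping the strings of low weight

**Proposition 4.** *Let $\Lambda=V_{B_d}^\perp\cap\mathbb Z^N$. Every non-zero sublattice $\Lambda'\subseteq\Lambda$ satisfies $\log\det\Lambda'\ge\ell_n(d)\operatorname{rank}\Lambda'$.*

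*Proof.* Multiplication by $\chi_{1\cdots1}$ maps $\Lambda$ isometrically onto $\Gamma_{B_{n-d-1}}$, so the latter lattice may be used instead. Consider its non-zero sublattices that minimize $\log\det/\operatorname{rank}$. The standard inequality
$$\det(A+A')\det(A\cap A')\le\det A\,\det A'$$
shows that these minimizers are closed under sums (see [14]). So there is a largest minimizer. It is primitive, and it is invariant under every isometry of the lattice.

The translations $x\mapsto x\oplus a$ are such isometries, and their invariant subspaces are exactly the spaces $V_S$. The largest minimizer is therefore $\Gamma_S$ for some $S\subseteq B_{n-d-1}$, and Proposition 2(ii) applies. ∎

The next step uses the following result.

> **Reverse Minkowski theorem** (Regev and Stephens-Davidowitz [15]). If every sublattice of a rank-$r$ lattice $\mathcal L$ has determinant at least 1, then $\sum_{k\in\mathcal L}e^{-\pi t^2\|k\|^2}\le3/2$ for all $t\ge10(\log r+2)$.

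**Proposition 5.** *For $0\le d<n$, we have $\mu(B_d)\le20(n+2)^{3/2}\,2^{-\ell_n(d)}$.*

*Proof.* Put $\nu=10(n+2)2^{-\ell_n(d)}$. By Proposition 4, the theorem applies to $2^{-\ell_n(d)}\Lambda$ and gives
$$\sum_{k\in\Lambda}e^{-\pi\nu^2\|k\|^2}\le3/2 .$$

Let $g\in\mathbb R^N$ have density proportional to $e^{-\pi\|g\|^2/\nu^2}$. The torus $\mathbb R^N/G_{B_d}$ has character group $\Lambda$, and the image of $g$ in it has Fourier coefficients $e^{-\pi\nu^2\|k\|^2}$. Its density with respect to Haar probability measure is thus at most $3/2$.

Let $E$ be the image of the box $\|g\|_\infty\le\nu\sqrt{n+2}$. The vector $g$ leaves this box with probability at most $2Ne^{-\pi(n+2)}<1/8$. Hence $E$ has Haar measure at least $7/12$. For every point $y$ of the torus, the sets $E$ and $y-E$ must therefore meet (this doubling step is as in [16]). So $\mu(B_d)\le2\nu\sqrt{n+2}$. ∎

Suppose that $\log^2n\le L\le K\sqrt n$. Take the least $d$ with $\ell_n(d)\ge L+\log\big(40\pi(n+2)^{3/2}\big)$. Then $B_d$ is $\epsilon$-universal, and (1) and (2) give
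$$|B_d|=(1+o(1))\,pN.\tag{5}$$

### 4.2 A recursive scheme

The recursion below is in the spirit of successive-cancellation decoding [17]. Consider a binary tree of depth at most $n$ in which every internal node has two children, and identify its nodes with words. To each leaf $w$ of length $t$, attach a possibly empty set $S_w\subseteq\{0,1\}^{n-t}$. Let $S=\bigcup_w\{w\}\times S_w$.

**Proposition 6.** *Given $y\in\mathbb R^N$, the leaves can be visited one at a time with the following property. At the leaf $w$, a function $y_w$ on $\{0,1\}^{n-t}$ is determined by $y$ and the earlier choices, and any $e_w\in y_w+G_{S_w}$ may be chosen. At the end,*
$$e=\sum_w2^{-|w|}\,\chi_w\otimes e_w\ \in\ y+G_S .\tag{6}$$

*Proof.* The claim is trivial if the root is a leaf. Otherwise, let $S^0$ and $S^1$ be the sets belonging to the two subtrees. Put $y^1=y(0,\cdot)-y(1,\cdot)$, so that $y=y(0,\cdot)-x_1y^1$.

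By induction, subtree 1 applied to $y^1$ produces $e^1$ with $y^1\equiv e^1+v^1 \pmod 1$ and $v^1\in V_{S^1}$. Let $\chi=(-1)^{x_1}$. Since $-x_1=(\chi-1)/2$ is an integer,
$$y\equiv y^0+\tfrac12\chi\otimes(e^1+v^1)\pmod 1,\qquad y^0:=y(0,\cdot)-\tfrac12(e^1+v^1).$$
Subtree 0 applied to $y^0$ now produces $e^0$, and $e=1\otimes e^0+\frac12\chi\otimes e^1$. ∎

The terms of (6) are made to cancel by Spencer's hyperbolic cosine method [18].

**Proposition 7.** *Suppose that cosets $y_j+G_j$ are revealed one at a time, possibly depending on earlier choices. Assume that $G_j$ is a closed subgroup of a real coordinate space, with sup-norm covering radius at most $\mu_j$. Let $A_j$ be linear maps into $\mathbb R^M$ with $\|A_je\|_\infty\le\alpha_j\|e\|_\infty$, and let the numbers $c_j=2\alpha_j\mu_j$ be known in advance. Then $e_j\in y_j+G_j$ can be chosen on arrival so that*
$$\Big\|\sum_jA_je_j\Big\|_\infty\le\Big(2\ln(2M)\sum_jc_j^2\Big)^{1/2}.$$

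*Proof.* First, for any vector $a$ there is $e\in y_j+G_j$ with $\|e\|_\infty\le2\mu_j$ and $\langle a,e\rangle\le0$. Indeed, it suffices to take $e$ within distance $\mu_j$ of $-\mu_j\operatorname{sign}(a)$.

Let $u$ be the current sum, and let $\Omega=\sum_{i}\cosh(\kappa u_i)$ for a fixed $\kappa>0$. For $|\Delta_i|\le c_j$, convexity gives
$$\cosh\kappa(u_i+\Delta_i)\le\cosh(\kappa u_i)\cosh(\kappa c_j)+\frac{\Delta_i}{c_j}\sinh(\kappa u_i)\sinh(\kappa c_j).$$
With $\Delta=A_je$, the sum over $i$ of the last terms is linear in $e$. Choose $e_j$ to make it non-positive. Then $\Omega$ grows by a factor of at most $e^{\kappa^2c_j^2/2}$. At the end, $e^{\kappa\|u\|_\infty}\le2Me^{\kappa^2\sum c_j^2/2}$, and optimizing $\kappa$ gives the claim. ∎

**The pruning rule.** For a word $w$, define
$$X_t=\sum_{i\le t}\big(w_i-\tfrac12\big),\qquad b(t)=L+5+2\log(t+1),$$
and let $\tau$ be the first $t$ with $X_t\ge b(t)$. Fix a depth $k\le n$. A word is stopped at time $\tau$ if $\tau\le k$. It then becomes a *dead* leaf, with $S_w=\emptyset$. The words of length $k$ with $\tau>k$ are the *live* leaves.

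**Error of the dead leaves.** At a dead leaf, each entry of $e_w$ may be changed by any integer, independently of the other entries. Run one copy of Proposition 7 for each depth $t$ and each suffix $(x_{t+1},\dots,x_n)$, with $G_j=\mathbb Z$, $M=2^t$ and $c_w=2^{-|w|}$.

There are at most $2^t$ dead leaves at depth $t$, and each satisfies $c_w^2\le2^{-t}4^{-b(t)}$. The total contribution of the dead leaves to (6) thus has sup norm at most
$$\sum_{t\ge1}\sqrt{2(t+1)\ln2}\;2^{-b(t)}\le\frac{\epsilon}{16}.\tag{7}$$

**Number of live leaves.** For uniformly random bits, $X_t$ is a symmetric random walk. The reflection principle gives
$$\Pr(\tau>t)\le\Pr\Big(\max_{j\le t}X_j<b(t)\Big)=O\big(b(t)/\sqrt t\big).\tag{8}$$
In particular $\Pr(\tau>2^jL^2)=O((j+1)2^{-j/2})$, so $\mathbb E\log(\tau+1)=O(\log2L)$. Since $X_\tau\le b(\tau)+\frac12$, optional stopping at $\min(\tau,k)$ yields
$$\mathbb E[-X_k;\,\tau>k]=\mathbb E[X_\tau;\,\tau\le k]\le L+O(\log2L).\tag{9}$$

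**Proposition 8.** *The set $S=\{s\in\{0,1\}^n:X_t(s)<b(t)\text{ for all }t\le n\}$ is $\epsilon$-universal, and $|S|=O(NL/\sqrt n)$. For any target, suitable angles can be found with $O(N^2)$ real operations, counting exponentials and integer parts as single operations.*

*Proof.* Take $k=n$. At a live leaf, let $S_w$ contain the empty word, so that $G_{S_w}=\mathbb R$ and $e_w=0$ may be chosen. By (7), $S$ is $\epsilon$-universal. There are at most $N$ scalar roundings, each costing $O(N)$ operations. The rest of the recursion and the final Walsh transform cost $O(nN)$.

Both the event $\{\tau>n\}$ and the function $(-X_n)^+$ are decreasing in the bits. On that event, $(-X_n)^+\le b(n)-X_n$. Harris's inequality and (9) give
$$\Pr(\tau>n)\,\mathbb E(-X_n)^+\le\mathbb E[(-X_n)^+;\tau>n]\le b(n)\Pr(\tau>n)+O(L).$$
Now $\mathbb E(-X_n)^+\ge c\sqrt n$ for an absolute $c>0$. If $b(n)\le c\sqrt n/2$, then $|S|/N=\Pr(\tau>n)=O(L/\sqrt n)$. Otherwise $L=\Omega(\sqrt n)$, and the bound is trivial. ∎

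### 4.3 Combining the two schemes

The waste in Proposition 5 is now paid only at the live leaves, which are rare.

**Proposition 9.** *For $1\le L\le\log^2n$ and large $n$, there is an $\epsilon$-universal $S$ with*
$$|S|\le(2+o(1))\,\frac{L+O(\log2L)}{\sqrt{n\ln n}}\,N .$$

*Proof.* Apply the pruning rule with $k=\lceil\log^{10}n\rceil$. For a live leaf $w$, put
$$\lambda_w=L+3\log n-X_k(w).$$
Since $-k/2\le X_k<b(k)$, we have $1\le\lambda_w\le n^{o(1)}$. Let $S_w$ be the smallest ball $B_d\subseteq\{0,1\}^{n-k}$ with $\ell_{n-k}(d)\ge\lambda_w$.

Treat all the live leaves in one further copy of Proposition 7, with $M=N$. By Proposition 5, and because $X_k=|w|-k/2$, one may take
$$c_w=2\cdot2^{-|w|}\cdot20(n+2)^{3/2}2^{-\lambda_w}=O\big(\epsilon\,n^{-3/2}2^{-k/2}\big).$$
There are at most $2^k$ live leaves, so they contribute $O(\epsilon/n)$ to (6). Together with (7), this gives $2\pi\mu(S)\le\epsilon$ for large $n$.

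By (1), the density of $S_w$ is $(2+o(1))\lambda_w/\sqrt{n\ln n}$, uniformly in $w$. Finally, (8) and (9) give
$$\mathbb E[\lambda_w;\tau>k]\le L+O(\log2L)+O\!\left(\frac{(L+\log n)\,b(k)}{\sqrt k}\right),$$
and the last term is $O(1/\log n)$. ∎

### 4.4 Proof of the gate counts

Equation (5) and Proposition 9 give $\epsilon$-universal sets of size $O(pN)$, and of size at most $(1+o(1))pN$ when $L\to\infty$. In the remaining regime $L/\sqrt n\to\infty$, the full $Z$-factor suffices. It remains to count the CNOTs.

Let $q=\lceil2\log n\rceil$, take such a set $S'$ on $n-q$ qubits, and put $S=S'\times\{0,1\}^q$. This set is $\epsilon$-universal. To see this, choose the angles separately for each value of the last $q$ bits, and expand them in Walsh functions of those bits. By (2), $p(n-q,\epsilon)\sim p(n,\epsilon)$, so the bounds on the size are unchanged.

The circuit of [1] has one stage for each target qubit $j$. That stage visits the strings whose last 1 is in position $j$, in cyclic reflected Gray order, with one CNOT per rotation. The strings with a given prefix $s'\in S'$ therefore form $O(q)$ consecutive runs.

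After the other rotations are deleted, the CNOTs in any gap within a stage have a common target. They commute and cancel down to at most $n$. The number of CNOTs left is thus at most
$$|S|+O(nq|S'|+n^2)=(1+o(1))|S| .$$
This completes the proof of Proposition 1. ∎

Applied to Proposition 8, the same step gives an explicit circuit with $O(NL/\sqrt n)$ gates.

## 5 Beyond the Z-factor

### 5.1 A QNN for arbitrary unitaries

An SRBB layer has about $N$ blocks. An error budget of $\epsilon/N$ per block lies in the regime $p\to1$, so a different outer circuit is needed. Following Knill [8], it is built from the operators
$$Q(v,\omega)=\mathbb I+(\omega-1)vv^\dagger,\qquad\|v\|=|\omega|=1 .$$
The next proposition shows that these can be chosen adaptively so that their errors do not add up linearly.

**Proposition 10.** *Suppose that every unit vector is within $\delta$ of a member of a set $\mathcal N$ of unit vectors, up to a phase. Let $U$ be unitary with $\operatorname{rank}(U-\mathbb I)\le r\le N$. Then there is a product $Q$ of $r$ operators $Q(v,\omega)$, with $v\in\mathcal N$, such that $\|QU-\mathbb I\|_F^2\le8r\delta^2$.*

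*Proof.* For a unitary $W$, let $\phi_t(W)$ be the sum of the $t$ smallest eigenvalues of $\mathbb I-(W+W^\dagger)/2$. Then $\phi_{N-r}(U)=0$ and $\phi_N(W)=\frac12\|W-\mathbb I\|_F^2$.

For $t<N$, let $P$ project onto $t$ eigenvectors of $W$ that attain $\phi_t(W)$. Let $v$ be a further eigenvector, orthogonal to these, with eigenvalue $\omega$. Take $\tilde v\in\mathcal N$ close to $v$, and put $W'=Q(\tilde v,\bar\omega)W$ and $P'=P+vv^\dagger$. Ky Fan's minimum principle, applied with $P'$, gives
$$\phi_{t+1}(W')\le\phi_t(W)+1-\operatorname{Re}\omega-\operatorname{Re}\big[(\bar\omega-1)\,\tilde v^\dagger WP'\tilde v\big].$$

The number $\tilde v^\dagger WP'\tilde v=\omega|v^\dagger\tilde v|^2+\tilde v^\dagger PWP\tilde v$ is within $2\delta^2$ of $\omega$. Since $(\bar\omega-1)\omega=1-\omega$, it follows that $\phi_{t+1}(W')\le\phi_t(W)+4\delta^2$. Repeat this step $r$ times. ∎

**Proposition 11.** *For every $n$ and $\epsilon\le1/2$, there is a fixed ancilla-free layout of $O(p4^n)$ CNOTs and one-qubit rotations that approximates every unitary within $\epsilon$ in operator norm, up to a global phase.*

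*Proof.* Every state can be prepared by uniformly controlled $y$-rotations on the first $j$ qubits, for $j=1,\dots,n$, followed by a diagonal unitary [19]. Each controlled rotation is diagonal after a fixed one-qubit change of basis.

Given $\delta\le1/2$, replace the rotation with $j=n-i$ by a pruned $Z$-factor of error $\delta2^{-i-2}$, and the final diagonal by one of error $\delta/2$. Full factors are used on boundedly many qubits. For the rotation with $j=n-i$, the argument of $\varrho$ is at most $(i+3)\sqrt{i+1}$ times $2\log(1/\delta)/\sqrt n$. By (2), the total size is $O(p(n,\delta)N)$.

The states prepared by this layout form a set $\mathcal N$ as in Proposition 10. If $C|0\rangle=v$, then $Q(v,\omega)=C\,Q(|0\rangle,\omega)\,C^\dagger$. The middle gate has a fixed ancilla-free layout of size $O(n^2)$ [20].

For $j=0,\dots,n$, put $r_j=2^{n-j}$ and $\eta_j=\epsilon2^{-j-1}$, and start from $U_0=U$. Given $U_j$ with $\operatorname{rank}(U_j-\mathbb I)\le r_j$, apply Proposition 10 with $\delta=\eta_j/5$ to obtain $Q_j$. Fewer than $r_j/2$ eigenvalues of $Q_jU_j$ are then farther than $\eta_j$ from 1. Replacing all the others by 1 gives $U_{j+1}$, with
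$$\|Q_jU_j-U_{j+1}\|\le\eta_j,\qquad\operatorname{rank}(U_{j+1}-\mathbb I)<r_j/2 .$$

Hence $U_{n+1}=\mathbb I$ and $\|Q_n\cdots Q_0U-\mathbb I\|<\epsilon$. The required circuit is the inverse of $Q_n\cdots Q_0$. By (2), its size is $\sum_jr_j\,O\big((j+5)^2pN+n^2\big)=O(pN^2)$. ∎

### 5.2 The role of the gate set

The divisibility in (3) is special to parities. It can be avoided by using Lindström's coin-weighing construction [21].

**Proposition 12.** *There is a fixed ancilla-free layout of $O(NL/n)$ CNOTs and one-qubit gates that approximates every diagonal unitary within $\epsilon$ in operator norm, up to a global phase. For fixed $\epsilon\le1/2$, no ancilla-free circuits over these gates achieve a smaller order in the worst case.*

*Proof.* Assume $L\le n$, since otherwise the full $Z$-factor suffices. Put $\lambda=\lceil L\rceil+3$, and write $x=(u,v)$, where $u$ has $n'=\lfloor n/3\rfloor$ bits. Let $r$ be least with $r2^{r-1}\ge\lambda2^{n'}$, so that $2^r=O(2^{n'}L/n)$. There are at least $r2^{r-1}/\lambda$ pairs $(a,k)$ with $a\subseteq\{1,\dots,r\}$ and $0\le k\lambda<|a|$. Label the strings $u$ by distinct pairs.

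For $s\in\{0,1\}^r$ and $u$ labelled $(a,k)$, look at the bits of $s$ indexed by $a$. Let $g_s(u)$ be the XOR of the first $k\lambda+1$ of them, multiplied by the product of the others. As a polynomial in $s$, this involves only monomials $s^T$ with $T\subseteq a$, and the coefficient of $s^a$ is $\pm2^{k\lambda}$. Hence
$$\sum_s\xi_sg_s(u)=\pm2^{k\lambda}\psi_a+(\text{terms in }\psi_T,\ T\subsetneq a),\qquad\psi_T=\sum_s\xi_ss^T .$$

The map $\xi\mapsto\psi$ is invertible. Choose the $\psi_a$ in order of increasing $|a|$, using one base-$2^\lambda$ digit for each $k$. This matches any function of $u$ modulo 1 to within $2^{-\lambda}<\epsilon/2\pi$. Doing so for each $v$ approximates the target phase by $\sum_s\xi_s(v)g_s(u)$.

Now expand $\xi_s$ in Walsh functions and write $g_s=(1-(-1)^{g_s})/2$. The terms that depend on $u$ alone or on $v$ alone form two small $Z$-factors. For each $s$, the other terms are multiples of $(-1)^{g_s(u)}\chi_t(v)$ with $t\ne0$. They are produced by a $Z$-factor on $v$, with $g_s(u)$ added to the target qubit before and after each stage.

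One addition takes at most $2^{n'}$ multi-controlled NOTs, each of size $O(n^2)$ [20]. The total size is therefore $O\big(2^r(2^{n-n'}+n^32^{n'})\big)=O(NL/n)$.

The lower bound is Knill's counting argument [8]. Rounding the gates of circuits of size $m$, with total error $0.1$, leaves $(mn)^{O(m)}$ possibilities. Up to a global phase, there are $2^{N-1}$ diagonal sign matrices, at mutual distance at least $\sqrt2>2(\epsilon+0.1)$. Hence $m=\Omega(N/n)$. ∎

These circuits can replace the pruned $Z$-factors in the proof of Proposition 11. At fixed error, this lowers the size there to $O(4^n/n)$, the order reached in [9], but with a fixed layout and no ancillas.

## 6 Conclusions

The Gray-code $Z$-factor of [1] is asymptotically optimal among circuits of CNOTs and $z$-rotations when much more than $\sqrt n$ bits of accuracy are required. With $o(\sqrt n)$ bits, almost all of it can be deleted. At fixed error, the best possible saving is a factor $\Theta(\sqrt{n\log n})$ within its gate set, and $\Theta(n)$ with arbitrary one-qubit gates and no ancillas.

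The results are asymptotic. They give no saving for the registers of up to six qubits simulated in [1], and they make no claim about training by gradient descent. Three questions remain open: the leading constant at fixed $\epsilon$, an efficient way to find the angles of the optimal scheme, and whether the single SRBB layer itself can be pruned to $o(4^n)$ gates.

## Appendix A: Binomial estimates

The function $h=\varphi/(1-F)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. As $z\to-\infty$, we have $h(z)\sim\varphi(z)$ and $F(z)\sim\varphi(z)/|z|$. Hence
$$\varrho(u)\sim\frac{u}{\sqrt{2\ln(1/u)}}\quad(u\to0),\qquad\varrho(u)\to1\quad(u\to\infty).$$
Together with continuity, this gives the first relation in (2). It also shows that $\varrho(u)$ is comparable to $\min\{1,u/\sqrt{\ln(e+1/u)}\}$, which gives the second.

A telescoping sum yields
$$(1-\rho_n(d))\,\ell_n(d)=2^{-n}\sum_{j\le d}\binom nj\Big(\frac n2-j\Big)=2^{-n-1}(d+1)\binom n{d+1}.$$
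Put $z=(2d-n)/\sqrt n$. The normal approximation to the binomial terms and tails holds with relative error $o(1)$ for $z=o(n^{1/6})$ [22, Ch. VII]. Uniformly for $|z|\le2\sqrt{\ln n}$, it gives
$$\rho_n(d)\sim F(z),\qquad\ell_n(d)\sim\tfrac{\sqrt n}{2}\,h(z).$$
The function $\ell_n$ is increasing in $d$, and for large $n$ it crosses every $\lambda\in[1/2,K\sqrt n]$ inside this range. Changing $d$ by 1 changes $F(z)$ and $h(z)$ by a factor $1+o(1)$. This proves (1).
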